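# A Sharp Purity Threshold for Simplex Volume Maximization in Hyperspectral Endmember Extraction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Winter's criterion estimates the endmembers of a hyperspectral scene by the vertices of a largest simplex in the convex hull of the pixels. Chan, Ma, Ambikapathi, and Chi proved that, without noise, the estimate is exact if and only if pure pixels exist. We determine the worst case accuracy of the criterion when they do not. Assume the noiseless linear mixing model with linearly independent endmembers, each having abundance at least $\rho$ in some pixel. If $\rho\ge 3-\sqrt5\approx0.764$, then the vertices of every globally optimal simplex can be matched to the endmembers so that each vertex contains its endmember with abundance at least
$$1-\frac{1-\rho}{2}\Big(1+\frac1{\sqrt{4\rho-3}}\Big).$$
This bound depends on neither the number of endmembers nor their conditioning, and it is the best such bound for every $\rho$ in the range. The threshold is also exact: for every $\rho<3-\sqrt5$, there are scenes with many endmembers in which every optimal simplex has a vertex whose abundances are all arbitrarily small. We also give a bound for small perturbations of the dimension-reduced pixels, and show that optimality under single-vertex updates gives no comparable guarantee.

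**Index Terms**—Endmember extraction, identifiability, maximum-volume submatrix, pixel purity, simplex volume maximization.

## I. INTRODUCTION

A pixel of a hyperspectral image often covers several materials. Under the linear mixing model, its spectrum is a convex combination of the material signatures, or endmembers. The pixels therefore lie in a simplex, and endmember extraction asks for the vertices of that simplex.

One approach, due to Craig [1], takes the smallest simplex enclosing the data. It can be exact without pure pixels, that is, without pixels made of a single material [2], and its sensitivity to noise has recently been analyzed [3]. These results need the pixels to be well spread over the facets of the true simplex.

A second approach, due to Winter [2a], takes the largest simplex inside the data. It underlies the N-FINDR algorithms. Chan, Ma, Ambikapathi, and Chi [4, Theorem 1] proved that this criterion returns the true endmembers from noiseless data precisely when every endmember has a pure pixel. In their Remark 1, they suggested that the error should remain acceptable when this assumption is only mildly violated.

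A direct comparison of volumes does not confirm this when the number $N$ of endmembers is large. Pixels of purity $\rho$ may span only about a fraction $\rho^N$ of the true volume. For large $N$, that loss far exceeds the loss caused by one badly mixed vertex. A maximizer might therefore sacrifice one vertex in return for small gains at many others. This paper determines exactly how far such a trade can go.

### A. Contributions and Related Works

We prove the following results.

1) For noiseless data of purity $\rho\ge3-\sqrt5$, we bound the impurity of every vertex of every globally optimal solution. The case $\rho=1$ is the exact recovery statement of [4, Theorem 1].
2) We show that the bound is the best possible one that is uniform in $N$, and that no positive uniform bound on the purity of the solution exists for $\rho<3-\sqrt5$.
3) We show that fixed points of single-vertex updates can be almost completely mixed for every $\rho<1$.
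4) For noise in the dimension-reduced space that is small relative to the true simplex, and for $\rho$ sufficiently close to one, we obtain a linear error bound with absolute constants.

The closest earlier guarantees are noise analyses of pure-pixel search. They apply here if an impurity $\delta=1-\rho$ is treated as noise. Let $\sigma$ be the least singular value of the signature matrix, and let $\kappa$ be its largest column norm divided by $\sigma$.

The successive projection algorithm, a greedy volume maximizer, tolerates noise $\epsilon=O(\sigma N^{-1/2}\kappa^{-2})$ with error $O(\epsilon\kappa^2)$ [5]. With ellipsoidal preconditioning, these bounds become $O(\sigma N^{-3/2})$ and $O(\epsilon\kappa)$ [6]. Both error bounds are tight [7]. The resulting sufficient conditions on impurity are $\delta=O(N^{-1/2}\kappa^{-3})$ and $\delta=O(N^{-3/2}\kappa^{-1})$.

Arora et al. [8] measure accuracy by abundances, as we do. Their greedy volume method attains abundance $1-O(\epsilon/\gamma)$ when $20N\epsilon<\gamma^3$, where $\gamma$ measures the separation of the normalized vertices. The linear programming method of [9] avoids the dependence on $N$, but its guarantee still depends on that separation.

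Our condition, $\delta\le\sqrt5-2$, involves neither $N$ nor the conditioning, and our error function is exact. On the other hand, [5]–[9] concern polynomial-time algorithms. Our theorem, like [4, Theorem 1], concerns the global optimum of the criterion.

Two ideas in the proof have earlier sources. The induction on ratios of determinants, and the use of trees to show sharpness, are modeled on the Lovász local lemma and Shearer's analysis of it [10]. Lemma 1 is an analog of the classical fact that Gaussian elimination preserves diagonal dominance. Maximum-volume submatrices of diagonally dominant matrices were studied in [11]. Here the selected matrix is not assumed to be diagonally dominant, and near the threshold it need not be.

### B. Organization of This Paper and Notations

Section II sets up the model, and Section III states the main theorem. Section IV develops the lemmas behind the guarantee, and Section V constructs the worst case data. Section VI treats noise, and Section VII concludes. The longer proofs are in the Appendix.

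We write $\mathbf 1$ for an all-one vector, $\mathbf e_i$ for a unit vector, and $\mathbf v_{-j}$ for $\mathbf v$ without its $j$th entry. The rows of a submatrix keep their original labels. The empty matrix has determinant one. Throughout, $\delta=1-\rho$ and $\phi=(\sqrt5-1)/2$.

## II. PROBLEM STATEMENT AND CONVEX GEOMETRY

### A. Problem Statement and Assumptions

The pixels are
$$\mathbf x[n]=\mathbf A\mathbf s[n],\qquad n=1,\dots,L,$$
where $\mathbf A=[\mathbf a_1,\dots,\mathbf a_N]\in\mathbb R^{M\times N}$ holds the endmembers and $N\ge2$ is known. We use four assumptions.

(A1) Every abundance $s_i[n]$ is nonnegative.

(A2) $\mathbf 1^T\mathbf s[n]=1$ for every $n$.

(A3) Both $\mathbf A$ and $[\mathbf s[1],\dots,\mathbf s[L]]$ have rank $N$.

(A4) (*Purity $\rho$*) For each $i$, some pixel $\ell_i$ satisfies $s_i[\ell_i]\ge\rho$.

For $\rho=1$, (A4) is the pure pixel assumption. For $\rho>1/2$, it implies the second rank condition in (A3), by diagonal dominance. Nothing further is assumed about the other pixels.

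### B. Convex Geometry Representation

By (A2) and (A3), the pixels and the endmembers have the same affine hull. As in [4], identify it with $\mathbb R^{N-1}$, and let $\tilde{\mathbf x}[n]$ and $\boldsymbol\alpha_i$ be the images of $\mathbf x[n]$ and $\mathbf a_i$. The *Winter problem* is
$$\max\ \mathrm{vol}(\boldsymbol\nu_1,\dots,\boldsymbol\nu_N)\quad\text{s.t.}\quad\boldsymbol\nu_j\in\mathrm{conv}\{\tilde{\mathbf x}[1],\dots,\tilde{\mathbf x}[L]\}\ \text{ for all }j.\tag{1}$$

Write $\boldsymbol\nu_j=\sum_iq_{ij}\boldsymbol\alpha_i$ with $\sum_iq_{ij}=1$, and let $\mathbf Q=[q_{ij}]=[\mathbf q_1,\dots,\mathbf q_N]$. The objective equals $|\det\mathbf Q|\,\mathrm{vol}(\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_N)$. Hence (1) is equivalent to
$$\max\ |\det\mathbf Q|\quad\text{s.t.}\quad\mathbf q_j\in\mathrm{conv}\{\mathbf s[1],\dots,\mathbf s[L]\}\ \text{ for all }j.\tag{2}$$
The entry $q_{ij}$ is the abundance of endmember $i$ in the estimate $\hat{\mathbf a}_j=\mathbf A\mathbf q_j$.

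## III. ENDMEMBER IDENTIFIABILITY WITHOUT PURE PIXELS

Define
$$\Theta(\rho)=\begin{cases}1-\dfrac{1-\rho}{2}\Big(1+\dfrac1{\sqrt{4\rho-3}}\Big),&3-\sqrt5\le\rho\le1,\\[2mm]0,&0<\rho<3-\sqrt5.\end{cases}$$

**Theorem 1 (Exact Worst Case Purity of Winter's Solution):** Let the data be noiseless.

1) Under (A1)–(A4), the columns of every optimal solution of (2) can be ordered so that
$$q_{ii}\ge\Theta(\rho),\qquad i=1,\dots,N.$$
2) For every $\rho\in(0,1)$ and every $\theta\in(\Theta(\rho),1)$, there exist $N$ and a data set satisfying (A1)–(A4) for which every optimal solution of (2) has a column with all entries at most $\theta$.

*Proof:* See Appendix A. ∎

Since $\hat{\mathbf a}_i-\mathbf a_i=\sum_{k\ne i}q_{ki}(\mathbf a_k-\mathbf a_i)$, part 1 gives, in any norm,
$$\|\hat{\mathbf a}_i-\mathbf a_i\|\le(1-\Theta(\rho))\max_k\|\mathbf a_k-\mathbf a_i\|.$$
Table I lists some values. At the threshold, $\Theta$ jumps from zero to $(3-\sqrt5)/2$.

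**TABLE I. Worst case purity of the solution (rounded)**

| $\rho$ | $<3-\sqrt5$ | $3-\sqrt5$ | 0.80 | 0.85 | 0.90 | 0.95 | 1 |
|---|---|---|---|---|---|---|---|
| $\Theta(\rho)$ | 0 | 0.382 | 0.676 | 0.806 | 0.885 | 0.947 | 1 |

*Remark 1:* Let $\rho=\min_i\max_ns_i[n]$ be the actual purity of the data. Every feasible $\mathbf Q$ has $\min_iq_{ii}\le\rho$. A suitably ordered optimal solution therefore satisfies
$$\Theta(\rho)\le\min_iq_{ii}\le\rho.$$
This contains both directions of [4, Theorem 1]. Moreover, $1-\Theta(\rho)=\delta+\delta^2+O(\delta^3)$. Winter's solution thus comes within $\delta^2+O(\delta^3)$ of the best purity available in the data hull, uniformly in $N$.

*Remark 2:* By multilinearity, the maximum in (2) is attained by a selection of pixels. Both parts of Theorem 1 therefore also hold for Winter's original formulation, in which the vertices must be pixels.

N-FINDR and the alternating method of [4] update one vertex at a time. Global optimality in Theorem 1 cannot be replaced by optimality under such updates.

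**Property 1:** Let $\rho\in(0,1)$ and $N=2^k-1$ with $k\ge2$. There are data satisfying (A1)–(A4) and a feasible $\mathbf Q$, with all entries at most $2/(N+1)$, such that every feasible change of a single column strictly decreases $|\det\mathbf Q|$.

*Proof:* We use the classical Sylvester–Hadamard design. Index rows and columns by the nonzero vectors of $\mathbb F_2^k$. Put $q_{ab}=2/(N+1)$ if $a\cdot b=1$, and $q_{ab}=0$ otherwise. Each column sums to one. The average of $-(-1)^{a\cdot b'}$ over $\{a:a\cdot b=1\}$ is one if $b'=b$ and zero for every other nonzero $b'$. Hence $[\mathbf Q^{-1}]_{ba}=-(-1)^{a\cdot b}$.

Take as abundance vectors the columns of $\mathbf Q$ and the vectors $\rho\mathbf e_a+\delta\mathbf 1/N$. Replacing column $b$ by $\mathbf s$ multiplies $|\det\mathbf Q|$ by $|[\mathbf Q^{-1}\mathbf s]_b|$. This factor is zero for the other columns of $\mathbf Q$. It is less than one for the strictly positive pixels, because each row of $\mathbf Q^{-1}$ contains both signs. Convexity extends the conclusion to the data hull. ∎

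## IV. ANALYSIS OF MAXIMUM-VOLUME MATRICES

The guarantee is proved in two stages. We first describe matrices whose determinant is large compared with all their minors. We then show that the solutions of (2) are such matrices.

### A. Extremal Matrices

Fix $\lambda\in(\phi,1)$ and put $t=(1-\lambda)/\lambda$. Then
$$\lambda=\frac1{1+t},\qquad0<t<\lambda,\qquad t+t^2<1.$$
The *weight* of an $m\times m$ matrix $\mathbf B$ is $\omega(\mathbf B)=\lambda^{-m}|\det\mathbf B|$. We call $\mathbf B$ *extremal* if no square submatrix has larger weight. The empty submatrix is included, so an extremal matrix has weight at least one.

Elimination creates negative entries. To control them, we use the asymmetric gauge
$$g(\mathbf v)=\sum_i\max\{v_i,-v_i/t\}.$$
A vector is *admissible* if $g(\mathbf v)\le1$, and a matrix is admissible if all its columns are. Abundance vectors are admissible for every $\lambda$, and submatrices of admissible matrices are admissible.

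On any index set containing $j$, define
$$\mathcal U_j=\{\mathbf u:\ u_j=1,\ -t\le u_i\le t^2\text{ for }i\ne j\},$$
$$\psi_j(\mathbf v)=\max_{\mathbf u\in\mathcal U_j}\mathbf u^T\mathbf v=v_j+t^2g(\mathbf v_{-j}).$$

**Lemma 1 (Elimination):** Let $\begin{bmatrix}\mathbf B\\\mathbf C\end{bmatrix}$ be admissible with $\mathbf B$ extremal, and put $\mathbf P=[-\mathbf C\mathbf B^{-1}\ \ \mathbf I]$. Then:

(a) every column $\mathbf c$ of $\mathbf C\mathbf B^{-1}$ satisfies $g(\mathbf c)\le t$;

(b) $g(\mathbf P\mathbf v)\le g(\mathbf v)$ for all $\mathbf v$;

(c) for each row $j$ of $\mathbf C$, $\mathbf u\in\mathcal U_j$ implies $\mathbf P^T\mathbf u\in\mathcal U_j$. Hence $\psi_j(\mathbf P\mathbf v)\le\psi_j(\mathbf v)$.

*Proof:* See Appendix C. ∎

**Lemma 2 (Matching):** The columns of an admissible extremal matrix $\mathbf Q$ can be ordered so that $\psi_j(\mathbf q_j)\ge\lambda$ for all $j$.

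*Proof:* See Appendix D. ∎

For an abundance vector $\mathbf q$, we have $\psi_j(\mathbf q)=q_j+t^2(1-q_j)$. The inequality $\psi_j(\mathbf q)\ge\lambda$ then reads
$$q_j\ge\vartheta(\lambda):=\frac{\lambda-t^2}{1-t^2}=1-\frac{\lambda^2(1-\lambda)}{2\lambda-1}.\tag{3}$$
The function $\vartheta$ is increasing on $(1/2,1)$, since $1-\vartheta=(1-\lambda)/(1-t^2)$ and $t$ decreases with $\lambda$.

### B. Growth of the Maximum Volume

Let $\mathcal Y\subset\mathbb R^N$ be a nonempty compact set of admissible vectors. For $\mathcal I\subseteq\{1,\dots,N\}$, let $F(\mathcal I)$ be the largest absolute determinant obtained by restricting $|\mathcal I|$ vectors of $\mathcal Y$ to the rows $\mathcal I$. Consider the condition
$$F(\mathcal I\cup\{j\})\ge\lambda F(\mathcal I)\quad\text{whenever }|\mathcal I|<m\text{ and }j\notin\mathcal I.\tag{$G_m$}$$

**Lemma 3:** Suppose that $(G_m)$ holds and that $|\mathcal I|=m$. Then every $m\times m$ matrix attaining $F(\mathcal I)$ is extremal. Moreover, for each $j\notin\mathcal I$ there is $\mathbf u\in\mathcal U_j$ such that
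$$F(\mathcal I\cup\{j\})\ge F(\mathcal I)\,\mathbf u^T\mathbf y\qquad\text{for all }\mathbf y\in\mathcal Y.$$

*Proof:* For $m=0$, take $\mathbf u=\mathbf e_j$. Otherwise, let $\mathbf B$ attain $F(\mathcal I)$. A square submatrix on rows $\mathcal I'\subseteq\mathcal I$ has absolute determinant at most $F(\mathcal I')\le\lambda^{|\mathcal I'|-m}F(\mathcal I)$. Thus $\mathbf B$ is extremal.

Let $\mathbf w$ collect the $j$th entries of the vectors that form $\mathbf B$. Define $\mathbf u$ to be $-\mathbf B^{-T}\mathbf w$ on $\mathcal I$, one at $j$, and zero elsewhere. Lemma 1(c) gives $\mathbf u\in\mathcal U_j$. By Schur's formula, appending row $j$ and the column $\mathbf y$ gives absolute determinant $F(\mathcal I)|\mathbf u^T\mathbf y|$. ∎

Applied to the pixel $\ell_j$, Lemma 3 turns a growth factor $\lambda$ into the factor $1-\delta/\lambda$ at the next order. For $0<\delta<1/4$, the larger fixed point of this map is
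$$\lambda_\infty=\frac{1+\sqrt{1-4\delta}}2,$$
and
$$\lambda_\infty<1-\delta/\xi<\xi\qquad\text{whenever }\xi>\lambda_\infty.\tag{4}$$
We have $\lambda_\infty\ge\phi$ exactly when $\rho\ge3-\sqrt5$. In that case, the identities $\lambda_\infty(1-\lambda_\infty)=\delta$ and $2\lambda_\infty-1=\sqrt{4\rho-3}$ give
$$\vartheta(\lambda_\infty)=\Theta(\rho).\tag{5}$$

## V. WORST CASE DATA FOR THE WINTER PROBLEM

Fix $0<\delta<1/4$. Put $\xi_0=\rho$, $\mu_0=0$, and
$$\mu_h=1-\delta/\xi_{h-1},\qquad\xi_h=(\xi_{h-1}+\mu_h)/2,\qquad h\ge1.$$
By (4), $\lambda_\infty<\mu_h<\xi_h<\xi_{h-1}$ for $h\ge1$. The limit of $\xi_h$ is a fixed point of $\xi\mapsto1-\delta/\xi$, so both sequences tend to $\lambda_\infty$.

Given $H\ge2$, choose an integer $d$ so large that
$$(1+1/d)\mu_h\le\xi_h,\qquad0\le h<H.\tag{6}$$
Assign one endmember to each node of the complete $d$-ary tree of height $H$. Let $o$ be the root and $h(v)$ the height of node $v$, with leaves at height zero. The *tree pixels* are
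$$\mathbf r_v=\xi_{h(v)}\mathbf e_v+(1-\xi_{h(v)})\mathbf e_{\mathrm{parent}(v)}\qquad(v\ne o),$$
$$\mathbf p_v=\rho\,\mathbf e_v+\frac\delta d\sum_{c\text{ child of }v}\mathbf e_c\qquad(v\text{ not a leaf}).$$
They satisfy (A4): use $\mathbf r_v$ for a leaf and $\mathbf p_v$ otherwise. Put $D_0=1$ and $D_h=(\xi_{h-1}D_{h-1})^d$, so that $D_H=\prod_{v\ne o}\xi_{h(v)}$.

**Lemma 4:** Every selection of $N$ tree pixels has absolute determinant at most $\mu_HD_H$.

*Proof:* See Appendix E. ∎

Appendix A adds one poorly pure pixel that raises the volume above this bound. Every optimal solution is then forced to use that pixel.

## VI. THE NOISY SCENARIO

Since the lemmas allow negative entries, they also apply to perturbed pixels. Let $\mathcal T=\mathrm{conv}\{\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_N\}$ and $\mathcal D=\{\mathbf v-\mathbf v':\mathbf v,\mathbf v'\in\mathcal T\}$. Suppose that the dimension-reduced pixels satisfy
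$$\tilde{\mathbf x}[n]-\sum_is_i[n]\boldsymbol\alpha_i\in\eta\mathcal D,\qquad n=1,\dots,L,\tag{7}$$
for some $\eta\ge0$. Errors in estimating the affine hull are not considered here.

**Property 2:** Assume (A1)–(A4), (7), and $16\delta+52\eta\le3$. Then every optimal solution of (1) can be ordered so that
$$\boldsymbol\nu_i-\boldsymbol\alpha_i\in(2\delta+5\eta)\mathcal D,\qquad i=1,\dots,N.$$

*Proof:* See Appendix F. ∎

These constants are independent of $N$. We do not claim that they are sharp.

## VII. CONCLUSION

For noiseless data, we have found the exact worst case purity of the globally optimal Winter simplex, taken over all numbers of endmembers. The criterion yields one representative for each endmember, with abundance at least $\Theta(\rho)$, down to purity $3-\sqrt5$. Below that level it can return an almost completely mixed vertex. The sharpness examples use many endmembers, and the exact worst case for a fixed $N$ is not determined here. Nor do we give an efficient algorithm attaining $\Theta(\rho)$.

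## APPENDIX

### A) Proof of Theorem 1

*Part 1.* Only $\rho\ge3-\sqrt5$ needs proof. First let $\rho<1$. Put $\lambda_1=\rho$ and $\lambda_{m+1}=1-\delta/\lambda_m$. By (4), starting from $\xi=1$, this sequence decreases and satisfies $\phi\le\lambda_\infty<\lambda_m<1$. Let $\mathcal Y$ be the convex hull of the abundance vectors.

We claim that $(G_m)$ holds with $\lambda=\lambda_m$ for $1\le m\le N$. For $m=1$, this is (A4). Suppose that it holds for some $m<N$, and let $|\mathcal I|=m$ and $j\notin\mathcal I$. With $\lambda=\lambda_m$, every $\mathbf u\in\mathcal U_j$ satisfies
$$\mathbf u^T\mathbf s[\ell_j]\ge\rho-t\delta=1-\delta/\lambda_m=\lambda_{m+1}.$$
Lemma 3 gives $F(\mathcal I\cup\{j\})\ge\lambda_{m+1}F(\mathcal I)$. The same inequality holds for smaller $\mathcal I$ because $\lambda_{m+1}<\lambda_m$. This proves the claim.

By Lemma 3, every optimal $\mathbf Q$ is extremal for $\lambda=\lambda_N$. Lemma 2, (3), and (5) give an ordering with
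$$q_{ii}\ge\vartheta(\lambda_N)>\vartheta(\lambda_\infty)=\Theta(\rho).$$
If $\rho=1$, then (A4) holds for every smaller purity. There are finitely many orderings, so the result follows by taking a limit.

*Part 2.* Data satisfying (A4) for one purity also satisfy it for every smaller one. Since $\Theta$ vanishes below $3-\sqrt5$, we may therefore assume $\rho>3/4$ and use the construction of Section V.

Put $t_h=(1-\xi_h)/\xi_h$, which tends to $t_\infty=(1-\lambda_\infty)/\lambda_\infty$. Define $u_o=1$ and $u_v=-t_{h(v)}u_{\mathrm{parent}(v)}$. Then $\mathbf u^T\mathbf r_v=0$ for all $v\ne o$. On the nonroot rows, the vectors $\mathbf r_v$ form a triangular matrix with determinant $D_H$. Hence, for every $\mathbf z$,
$$|\det[\mathbf z,(\mathbf r_v)_{v\ne o}]|=D_H|\mathbf u^T\mathbf z|.\tag{8}$$

If $\rho\ge3-\sqrt5$, let $\mathbf z$ put mass $\theta$ on the root and spread the rest evenly over its $d^2$ grandchildren. As $H\to\infty$,
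$$\mathbf u^T\mathbf z=\theta+(1-\theta)t_{H-1}t_{H-2}\ \longrightarrow\ \theta+(1-\theta)t_\infty^2>\lambda_\infty,$$
where the inequality follows from $\theta>\vartheta(\lambda_\infty)$.

If $\rho<3-\sqrt5$, let $\mathbf z$ be uniform on the $d$ children of the root. Now $\lambda_\infty<\phi$, so
$$|\mathbf u^T\mathbf z|=t_{H-1}\ \longrightarrow\ t_\infty>\lambda_\infty.$$

In both cases $|\mathbf u^T\mathbf z|$ is independent of $d$. Choose $H$ such that $|\mathbf u^T\mathbf z|>\mu_H$, and then choose $d\ge1/\theta$ satisfying (6). All entries of $\mathbf z$ are at most $\theta$.

Take the tree pixels and $\mathbf z$ as the abundance vectors, with any $\mathbf A$ of full column rank. Assumptions (A1)–(A4) hold, the rank condition following from (8). By (8) and Lemma 4, every optimal selection of pixels contains $\mathbf z$.

Finally, let $\mathbf Q$ be optimal for (2), and write each column as a convex combination of pixels. By multilinearity, $\det\mathbf Q$ is a convex combination of determinants of selections. Each selection with a positive coefficient must therefore be optimal. If no column of $\mathbf Q$ equaled $\mathbf z$, one such selection would avoid $\mathbf z$, which is impossible. Thus $\mathbf z$ is a column of $\mathbf Q$. ∎

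### B) Facts Used in the Proofs of Lemmas 1 and 2

The gauge $g$ is convex, positively homogeneous, and at least as large as the $\ell_1$ norm. Checking one coordinate at a time gives
$$g(\mathbf v)=\max_{-1/t\le f_i\le1}\mathbf f^T\mathbf v,\qquad g(-t\mathbf v)\le g(\mathbf v),\tag{9}$$
$$-t\,g(\mathbf v)\le\mathbf u^T\mathbf v\le g(\mathbf v)\quad\text{if all }u_i\in[-t,1].\tag{10}$$

Call an extremal matrix *reducible* if some nonempty proper square submatrix has weight at least one, and *irreducible* otherwise.

**(F1)** *A reducible $\mathbf B$ has a nonempty proper extremal submatrix $\mathbf B_1$ whose Schur complement $\mathbf S$ is extremal.*

Choose $\mathbf B_1$ of largest weight among the nonempty proper square submatrices. It is extremal. For any square submatrix $\mathbf S'$ of $\mathbf S$, Schur's formula shows that $\omega(\mathbf B_1)\omega(\mathbf S')$ is the weight of a submatrix of $\mathbf B$. It is therefore at most $\omega(\mathbf B)=\omega(\mathbf B_1)\omega(\mathbf S)$.

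**(F2)** *If $\mathbf B$ is irreducible of order $n$ and $1\le m<n$, then no $m$ columns are supported on a common set of $m$ rows.*

Otherwise, $\mathbf B$ is block triangular after permutation, with diagonal blocks $\mathbf B_1$ and $\mathbf B_2$. Then $\omega(\mathbf B)=\omega(\mathbf B_1)\omega(\mathbf B_2)<1$, a contradiction.

**(F3)** *Let $f$ be continuous and convex in each column of its matrix argument. On any nonempty compact set of matrices, $f$ has a maximizer at which no column $\mathbf v$ can be replaced both by $\mathbf v+\mathbf z$ and by $\mathbf v-\mathbf z$, with $\mathbf z\ne\mathbf 0$, while staying in the set.*

Choose a maximizer of largest Frobenius norm. If both replacements were feasible, both would be maximizers by convexity, and one would have larger norm.

We apply (F3) with small $\mathbf z$ supported on the nonzero entries of $\mathbf v$. For such $\mathbf z$, the changes in $g$ and $\psi_j$ are linear in $\mathbf z$.

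### C) Proof of Lemma 1

*Step 1: (a) implies (b) and (c).* Let $\mathbf c_k$ be the column of $\mathbf C\mathbf B^{-1}$ associated with row $k$ of $\mathbf B$. If $v_k\ge0$, then (9) and (a) give $g(-v_k\mathbf c_k)\le v_k$. If $v_k<0$, then $g(-v_k\mathbf c_k)\le t|v_k|\le|v_k|/t$. Subadditivity of $g$ now gives (b).

For $\mathbf u\in\mathcal U_j$, the vector $\mathbf P^T\mathbf u$ extends $\mathbf u$ by the entries $-\mathbf u^T\mathbf c_k$. These lie in $[-t,t^2]$ by (10) and (a), which gives (c).

*Step 2: Reduction to one row.* For a given order $n$ of $\mathbf B$, it suffices to prove
$$\mathbf w^T\mathbf B^{-1}\mathbf e_k\ge-t^2\quad\text{for all }k,\tag{11}$$
whenever $\mathbf B$ is extremal and $\mathbf X=\begin{bmatrix}\mathbf B\\\mathbf w^T\end{bmatrix}$ is admissible.

Indeed, let $\mathbf f$ have entries in $[-1/t,1]$, and put $\mathbf w^T=-t\mathbf f^T\mathbf C$. By (10), the gauge of each entry of $\mathbf w$ is at most that of the corresponding column of $\mathbf C$. Thus $\mathbf X$ is admissible, and (11) yields $\mathbf f^T\mathbf c_k\le t$. Maximizing over $\mathbf f$ gives (a).

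We prove (11) by induction on $n$. For $n=1$, write $\mathbf B=[b]$. Extremality gives $|b|\ge\lambda$, and admissibility gives $b\ge-t>-\lambda$. Hence $b\ge\lambda$, and
$$w/b\ge-t(1-b)/b\ge-t^2.$$
Now let $n\ge2$, and assume the lemma for all smaller orders.

*Step 3: Reducible $\mathbf B$.* Take $\mathbf B_1$ and $\mathbf S$ from (F1), and let $j$ label the last row of $\mathbf X$. Apply the lemma to the columns of $\mathbf X$ that pass through $\mathbf B_1$. The resulting map $\mathbf P$ sends these columns to zero. By (b), it sends the remaining columns to an admissible matrix $\begin{bmatrix}\mathbf S\\\tilde{\mathbf w}^T\end{bmatrix}$.

By (c) applied to $\mathbf S$, the vector $\mathbf u=(-\mathbf S^{-T}\tilde{\mathbf w},1)$ lies in $\mathcal U_j$. By (c) applied to $\mathbf B_1$, so does $\mathbf P^T\mathbf u$. The latter vector is orthogonal to all columns of $\mathbf X$, so it equals $(-\mathbf B^{-T}\mathbf w,1)$. This proves (11).

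*Step 4: Irreducible $\mathbf B$.* Suppose that (11) fails for an irreducible $\mathbf B_0$, a vector $\mathbf w_0$, and an index $k$. Consider all admissible $\mathbf X$ for which $\det\mathbf B=\det\mathbf B_0$ and every proper square submatrix of $\mathbf B$ has weight at most one. This set is nonempty and compact, and every $\mathbf B$ occurring in it is extremal.

Apply (F3) to
$$f(\mathbf X)=-\mathbf w^T\mathrm{adj}(\mathbf B)\mathbf e_k/\det\mathbf B_0.$$
This is a constant multiple of an $n\times n$ minor of $\mathbf X$, so it is linear in each column. The maximizer violates (11). By Step 3, its $\mathbf B$ is irreducible, so all constraints on nonempty proper submatrices are slack.

Suppose that a column of $\mathbf X$ had three nonzero entries. Some nonzero direction supported on them would preserve both $g$ and $\det\mathbf B$, contrary to (F3). Thus each column of $\mathbf X$ has at most two nonzero entries.

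Since (11) fails, $\mathbf w\ne\mathbf 0$. Some column of $\mathbf B$ therefore has at most one nonzero entry. This contradicts (F2). ∎

### D) Proof of Lemma 2

We use induction on the order $n$. For $n=1$, the single entry is at least $\lambda$, as in Appendix C. Let $n\ge2$.

*Step 1: Reducible $\mathbf Q$.* Take $\mathbf B_1$ and $\mathbf S$ from (F1). Both are extremal and admissible, using Lemma 1(b) for $\mathbf S$. By induction, each has a matching of rows to columns with the required property.

Extending a column of $\mathbf B_1$ to a column of $\mathbf Q$ cannot decrease $\psi_j$. A column of $\mathbf S$ has the form $\mathbf P\mathbf q$ for a column $\mathbf q$ of $\mathbf Q$, and $\psi_j(\mathbf q)\ge\psi_j(\mathbf P\mathbf q)$ by Lemma 1(c). The two matchings together give one for $\mathbf Q$.

*Step 2: Choice of an irreducible counterexample.* Suppose that the lemma fails for an irreducible matrix. We use the Frobenius–König theorem [12]: if every permutation meets a given set of positions in an $n\times n$ array, then that set contains a block $\mathcal I\times\mathcal J$ with $|\mathcal I|+|\mathcal J|=n+1$. Conversely, every permutation meets such a block.

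It follows that, for some such block and some $\lambda'<\lambda$,
$$\psi_i(\mathbf q_c)\le\lambda',\qquad(i,c)\in\mathcal I\times\mathcal J.\tag{12}$$
Substituting $\lambda=1/(1+t)$ in (3) gives
$$\lambda^3-\vartheta(\lambda)\big(1-\vartheta(\lambda)\big)=\frac{(1-t-t^2)^2}{(1+t)^4(1-t)^2}>0.$$
By increasing $\lambda'$ toward $\lambda$, we may therefore assume that
$$\beta:=\frac{\lambda'-t^2}{1-t^2}\in(0,1)\qquad\text{and}\qquad\beta(1-\beta)<\lambda^3.\tag{13}$$

Apply (F3) to $|\det\mathbf Q|$ on the compact set of admissible matrices that satisfy (12) and whose proper square submatrices have weight at most one. This set contains our counterexample. The maximizer $\mathbf Q$ thus has weight at least one, and so is extremal.

By (12), $\mathbf Q$ is again a counterexample. By Step 1, it is irreducible. All constraints on its nonempty proper submatrices are therefore slack.

*Step 3: Reduction to order two.* By (F2), each column has at least two nonzero entries. A column outside $\mathcal J$ could be perturbed in both directions while preserving $g$, contrary to (F3). Thus $\mathcal J$ contains every column, and $\mathcal I=\{j\}$ for some $j$.

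A column $\mathbf q$ with two nonzero entries outside row $j$ could be perturbed while preserving $q_j$ and $g(\mathbf q_{-j})$. This would preserve both $g$ and $\psi_j$, again contrary to (F3). Hence each column has exactly two nonzero entries, one of them in row $j$.

There are $n$ columns and only $n-1$ other rows, so two columns have the same support. By (F2), $n=2$.

*Step 4: Order two.* For each column $\mathbf q$, both $g(\mathbf q)\le1$ and $\psi_j(\mathbf q)\le\lambda'$ must hold with equality. If one were slack, we could perturb while preserving the other. Thus
$$q_j+t^2\big(1-g(q_j)\big)=\lambda'.$$
Since $\lambda'>t^2$, this forces $q_j>0$, and then $q_j=\beta$. The other entry is either $1-\beta$ or $-t(1-\beta)$. Both values occur, because $\mathbf Q$ is nonsingular. By (13),
$$|\det\mathbf Q|=(1+t)\beta(1-\beta)<\lambda^2.$$
This contradicts $\omega(\mathbf Q)\ge1$. ∎

### E) Proof of Lemma 4

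Let $T_v$ be the subtree rooted at a node $v$ of height $h$, and let $\mathcal P_v$ be the set of tree pixels supported in $T_v$. We prove by induction on $h$ that square matrices with columns from $\mathcal P_v$ satisfy
$$|\det|\le D_h\ \text{ on the rows }T_v\setminus\{v\},\qquad|\det|\le\mu_hD_h\ \text{ on the rows }T_v.\tag{14}$$
For a leaf, $\mathcal P_v$ is empty. The first matrix is then empty, and the second does not exist.

Let $h\ge1$, $\xi=\xi_{h-1}$, and $\mu=\mu_{h-1}$. The set $\mathcal P_v$ consists of $\mathbf p_v$ together with $\mathbf r_c$ and $\mathcal P_c$ for each child $c$ of $v$. Only columns of $\mathcal P_c$ meet the rows $T_c\setminus\{c\}$, and these columns vanish outside $T_c$. A nonsingular matrix in (14) therefore uses either $|T_c|-1$ or $|T_c|$ columns of $\mathcal P_c$.

In the first case, a block on the rows $T_c\setminus\{c\}$ splits off, contributing a factor at most $D_{h-1}$. In the second, a block on the rows $T_c$ splits off, contributing at most $\mu D_{h-1}$. For an upper bound, the second case amounts to extracting $D_{h-1}$ and keeping row $c$ with a column $\mu\mathbf e_c$.

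Since $D_h=\xi^dD_{h-1}^d$, it remains to consider matrices with columns among $\mathbf p_v$, $\mathbf r_c$, and $\mu\mathbf e_c$. We must bound their absolute determinants by $\xi^d$ on the child rows, and by $\mu_h\xi^d$ when row $v$ is included.

On the child rows, the available columns are $(\delta/d)\mathbf 1$, $\xi\mathbf e_c$, and $\mu\mathbf e_c$. Since $\delta/d<\xi$ and $\mu<\xi$, every minor of order $m$ on these rows has absolute value at most $\xi^m$. This proves the first bound.

Now include row $v$. Suppose that some child $c$ contributes both $\mathbf r_c$ and $\mu\mathbf e_c$. A block on the rows $\{v,c\}$ then splits off, and
$$|\det|\le\mu(1-\xi)\xi^{d-1}\le\mu_h\xi^d,$$
because $1-\xi<1/2<\mu_h$.

Otherwise, $\mathbf p_v$ is used and each child contributes exactly one column. If $k$ children contribute $\mu\mathbf e_c$, Schur's formula gives
$$|\det|=\xi^{d-k}\mu^k\Big(\mu_h+\frac kd\cdot\frac{\delta(1-\xi)}\xi\Big)\le\mu_h\xi^d\Big[\frac\mu\xi\Big(1+\frac1d\Big)\Big]^k\le\mu_h\xi^d.$$
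Here we used $\delta(1-\xi)/\xi<\mu_h$, Bernoulli's inequality, and (6). This proves (14), and the lemma is the case $v=o$. ∎

### F) Proof of Property 2

Let $\mathbf y[n]$ be the barycentric coordinates of $\tilde{\mathbf x}[n]$ with respect to $\mathcal T$. By (7), each point of their convex hull has the form
$$\mathbf y=\mathbf s+\eta(\mathbf b-\mathbf b'),\tag{15}$$
where $\mathbf s$, $\mathbf b$, and $\mathbf b'$ are nonnegative and sum to one. For $\mathbf y[n]$, we can take $\mathbf s=\mathbf s[n]$.

Choose $\lambda=3/4$, so that $t=1/3$ and $g(\mathbf y)\le1+4\eta$. Let $\mathcal Y$ be the convex hull of the $\mathbf y[n]$ divided by $1+4\eta$. For $\mathbf u\in\mathcal U_j$, the hypothesis gives
$$\mathbf u^T\mathbf y[\ell_j]\ge1-\tfrac43(\delta+\eta)\ge\tfrac34(1+4\eta).$$
Starting from the vacuous condition $(G_0)$, Lemma 3 yields $(G_N)$.

By Lemmas 2 and 3, the barycentric coordinates $\mathbf Y=[\mathbf y_1,\dots,\mathbf y_N]$ of an optimal solution can be ordered so that $\psi_j(\mathbf y_j)\ge\frac34+3\eta$. Decompose $\mathbf y_j$ as in (15), and let $1-\epsilon_j$ be the $j$th entry of its vector $\mathbf s$. Since $\psi_j(\mathbf y_j)\le1-\frac89\epsilon_j+\frac43\eta$, we obtain
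$$\epsilon:=\max_j\epsilon_j\le\tfrac9{32}-\tfrac{15}8\eta,\qquad\text{so}\qquad3\epsilon+4\eta\le1.$$

Fix $j$. Row $j$ of $\mathbf Y^{-1}$ is not constant, because all columns of $\mathbf Y$ sum to one. Shift this row by a multiple of $\mathbf 1^T$ and rescale it positively, to obtain $\mathbf v^T$ with least entry zero and largest entry one. Then $\mathbf v^T\mathbf y_k$ has a common value $\tau$ for $k\ne j$, and $\mathbf v^T\mathbf y_j>\tau$.

Choosing $i$ with $v_i=0$ shows that $\tau\le\mathbf v^T\mathbf y_i\le\epsilon+\eta$. For $k\ne j$, we also have $(1-\epsilon)v_k-\eta\le\tau$. Hence
$$v_k\le\frac{\epsilon+2\eta}{1-\epsilon}\le\frac12,$$
and consequently $v_j=1$.

Replacing $\mathbf y_j$ by $\mathbf y[\ell_j]$ cannot increase the volume. By Cramer's rule, $\mathbf v^T\mathbf y[\ell_j]\le\mathbf v^T\mathbf y_j$. Therefore
$$1-\delta-\eta\le\mathbf v^T\mathbf y[\ell_j]\le\mathbf v^T\mathbf y_j\le1-\epsilon_j/2+\eta,$$
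which gives $\epsilon_j\le2\delta+4\eta$. Finally, (15) implies $\boldsymbol\nu_j-\boldsymbol\alpha_j\in(\epsilon_j+\eta)\mathcal D\subseteq(2\delta+5\eta)\mathcal D$. ∎
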